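# Distribution-Independent Statistical Query Learning is Complete for PSPACE

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much computation is needed to learn a polynomial-time concept class of polynomial query complexity in Kearns' *statistical query* (SQ) model. Feldman and Kanade (2012) proved that an NP oracle is enough, as it is in PAC learning, provided that the learner also receives unlabeled examples. We show that in the standard distribution-independent model the answer is PSPACE.

We construct a class in P of VC dimension at most 4 that can be learned from polynomially many non-adaptive correlational queries. With unlabeled examples it can be learned in polynomial time. Without them, even weak SQ learning in polynomial time implies BPP = PSPACE, and an NP oracle does not suffice unless the polynomial hierarchy collapses. Conversely, every class in P of polynomial query complexity can be learned in polynomial time with a PSPACE oracle. Both results also hold for correlational statistical queries, and hence for Valiant's evolvability. In each of these models, information-theoretic and efficient learnability coincide if and only if BPP = PSPACE.

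**Keywords:** statistical query learning, evolvability, polynomial space, interactive proofs, margin complexity

## 1. Introduction

In the statistical query model (Kearns, 1998), a learner chooses bounded functions of a labeled example and is told their approximate expectations. Most learning algorithms can be implemented in this way, and the number of queries they need can often be bounded from below unconditionally. Query complexity is therefore widely used as a proxy for computational complexity. This paper asks how far apart the two can be.

For PAC learning the corresponding question has a familiar answer. If concepts can be recognized and evaluated in polynomial time, then an NP oracle finds a concept consistent with a sample, and this suffices for learning (Blumer et al., 1987).

**Query complexity of SQ learning:** Over a fixed distribution, Blum et al. (1994) characterized the query complexity of weak learning, and Szörényi (2009), among others, that of strong learning. Feldman (2017) characterized the distribution-independent case. He also used lines over a finite field to show that unlabeled examples can reduce query complexity exponentially. Recently, Patel (2026) separated distribution-independent query complexity from dimension complexity. These results do not determine the cost of finding or evaluating the queries.

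**Computational complexity of SQ learning:** The closest work to ours is that of Feldman and Kanade (2012). They constructed classes of polynomial query complexity that have no efficient learner unless RP = NP. Recognizing the concepts of those classes is itself hard, and for classes in P they assumed one-way permutations. They then asked what computational power suffices when the query complexity is polynomial. For classes in P they showed that an NP oracle suffices if the learner can draw unlabeled points. Over a fixed distribution the points can be supplied as advice. Their upper bound does not cover the standard distribution-independent model.

**Evolvability:** Feldman (2008) proved that evolvability (Valiant, 2009) is equivalent to efficient learning from *correlational* statistical queries (CSQs). Unlabeled points turn the CSQ model into the SQ model, so the upper bound above does not apply to distribution-independent evolvability either. The lower bound of Feldman and Kanade for this model assumes that W[P] is not fixed-parameter tractable by randomized algorithms.

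### 1.1. Overview of Our Results

All learning in this paper is distribution-independent. Our main result settles the question in both models.

**Theorem 1** *There is a class $C^*\in\mathsf P$ for which the following are equivalent.*

1. $\mathsf{BPP}=\mathsf{PSPACE}$.
2. *Every class in $\mathsf P$ of polynomial SQ query complexity is efficiently SQ learnable.*
3. *Every class in $\mathsf P$ of polynomial CSQ query complexity is efficiently CSQ learnable, that is, evolvable.*
4. *$C^*$ is efficiently weakly SQ learnable.*

**Lower bounds:** The class $C^*$ has polynomial CSQ query complexity (Theorem 5), and it is learnable in polynomial time when unlabeled points are available (Theorem 6). Yet a polynomial-time weak SQ learner with an oracle $\mathcal O$ gives $\mathsf{PSPACE}\subseteq\mathsf{BPP}^{\mathcal O}$ (Theorem 7). So the unlabeled points cannot be removed from the Feldman–Kanade upper bound unless the polynomial hierarchy collapses. Each of their three hardness assumptions implies BPP ≠ PSPACE, so we also strengthen both of their distribution-independent lower bounds.

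The source of hardness is different from theirs. In their classes, a successful query has a small circuit that is hard to find. For $C^*$, no learner can succeed with queries that have small circuits, unless PSPACE ⊆ P/poly. In particular, $C^*$ has a large-margin feature map, but under the same assumption no such map has small circuits (Corollary 8).

A concept of $C^*$ is specified by a low-degree curve of accepting transcripts of the interactive proof for PSPACE. A dishonest prover can produce such transcripts, since it sees the challenges in advance. To do so, however, it must send a false message that agrees with the true one at the next challenge, and this message reveals the challenge up to a few possibilities.

Each positive example is encrypted under a key that can be recovered from the claimed value or from any one challenge. If the claim is true, an unbounded learner computes it. If it is false, the learner recovers a challenge. On honest transcripts the challenges are perfectly hidden, and we show that a useful query must in effect compute the claimed value.

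Several ingredients are known. The interactive proof is that of Lund et al. (1992) and Shamir (1992), in the form given by Shen (1992). Its short lists of bad challenges are also used in work on the Fiat–Shamir transform (Canetti et al., 2019). The data that we encrypt is an additive share of a linearly checkable certificate. That device comes from Boneh et al. (2019), and Gavinsky (2026) and Wang and Wu (2026) used it to build total functions in communication complexity. Our hard distributions are modeled on those of Feldman (2017) for lines. The final bootstrapping step follows Impagliazzo and Wigderson (2001) and Trevisan and Vadhan (2007). Harsha et al. (2007) proved related conditional tradeoffs between communication and computation.

**Upper bounds:** Theorem 10 gives a universal SQ and CSQ learner that uses a PSPACE oracle. Like the algorithm of Feldman (2017), it reconstructs the input distribution by multiplicative weights. Each query is found by approximating the cut norm of an exponentially large matrix in polynomial space.

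**Organization:** Sections 2 and 3 contain preliminaries and the learning models. Section 4 defines $C^*$ and states its properties, which are proved in Appendix A. Section 5 proves the upper bound, using a lemma from Appendix B.

## 2. Notation and Preliminaries

### 2.1. Notation

Concepts take values in $\{-1,1\}$, and $x$ is *positive* for $f$ if $f(x)=1$. We write $\nu[\psi]$ for the expectation of $\psi$ under $\nu$. Coordinate $v$ of a vector $z$ is $z[v]$, and $z[v\leftarrow t]$ is $z$ with that coordinate replaced by $t$. Throughout, $q$ is an odd prime and $\mathbb F=\mathbb F_q$. We ignore the exponentially small error incurred in sampling field elements from random bits.

### 2.2. Polynomials over Finite Fields

Let $\mathrm e(a)=\exp(2\pi i a/q)$.

**Fact 2** (Weil, 1948) *If $p\in\mathbb F[Y]$ has degree $k$ with $1\le k<q$, then $|\mathbb E_{t\in\mathbb F}\,\mathrm e(p(t))|\le (k-1)/\sqrt q$.*

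**Fact 3** (Sudan et al., 2001) *There are a constant $c_0$ and a randomized algorithm with the following property. The input is a circuit $E:\mathbb F^n\to\mathbb F$ and a number $\alpha\ge c_0\sqrt{n/q}$. In time $\mathrm{poly}(|E|,n,q)$ the algorithm outputs a list of randomized circuits that use $E$ as a black box. If a polynomial $\sigma$ of total degree at most $n$ agrees with $E$ on at least an $\alpha$ fraction of $\mathbb F^n$, then with probability at least $1/2$ some circuit in the list computes $\sigma$ at every point with probability at least $2/3$.*

### 2.3. The Interactive Proof for PSPACE

An *operator* $O$ consists of a variable index $v\in[n]$ and one of the types $\forall$, $\exists$ and $\mathrm{lin}$. For a univariate polynomial $m(Y)$ and a scalar $u$, define $O(m;u)$ for the three types to be, respectively,
$$m(0)m(1),\qquad 1-(1-m(0))(1-m(1)),\qquad (1-u)m(0)+u\,m(1).$$

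A *program of size $n$* is a tuple $\Pi=(q,\phi,O_1,\dots,O_L)$. Here $q<2^n$ is an odd prime, $\phi$ is a 3-CNF formula over $n$ variables (some possibly unused), $L\le n$, and $O_i$ is an operator with index $v_i$. Let $\sigma_0$ be the usual arithmetization of $\phi$ over $\mathbb F$, and let
$$\sigma_i(z)=O_i\big(\sigma_{i-1}(z[v_i\leftarrow Y]);\,z[v_i]\big).$$

We impose a syntactic degree condition. Give each variable a counter, initially its number of occurrences in $\phi$. A quantifier doubles all counters and then sets its own to zero. A lin operator replaces its own counter $k$ by $\min(k,1)$. The counters must sum to at most $n$ at every stage. Thus every $\sigma_i$ has total degree at most $n$, programs can be recognized in polynomial time, and every prefix of a program is a program.

**Fact 4** (Shamir, 1992; Shen, 1992) *For every language in $\mathsf{PSPACE}$ and every length $k$, one can construct $\phi,O_1,\dots,O_L$ and $n_0\le \mathrm{poly}(k)$ in time $\mathrm{poly}(k)$ such that the following holds. For all $n\ge n_0$ and odd primes $q<2^n$, they form a program of size $n$. For $w\in\{0,1\}^k$, the value $\sigma_L(w,0,\dots,0)$ is 1 if $w$ is in the language and 0 otherwise.*

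This program is obtained from a quantified Boolean formula with free variables $w$, by linearizing all of its variables before each quantifier is applied.

A *transcript* for $\Pi$ over a commutative $\mathbb F$-algebra $R$ consists of a point $z\in R^n$, a claim $a\in R$, messages $m_1,\dots,m_L\in R[Y]$ of degree at most $n$, and challenges $t_1,\dots,t_L\in R$. Put
$$z_L=z,\quad a_L=a,\qquad z_{i-1}=z_i[v_i\leftarrow t_i],\quad a_{i-1}=m_i(t_i).$$
The transcript is *accepting* if $a_0=\sigma_0(z_0)$ and $a_i=O_i(m_i;z_i[v_i])$ for all $i\in[L]$. It is *honest* if $a=\sigma_L(z)$ and $m_i=\sigma_{i-1}(z_i[v_i\leftarrow Y])$ for all $i$. Every choice of $z,t_1,\dots,t_L$ determines one honest transcript, and it is accepting.

## 3. Statistical Query Learning Models

A concept class $C$ is indexed by $n$, and its points and concepts are strings of length $\mathrm{poly}(n)$. The value $c(x)$ must be computable in polynomial time from $c$ and $x$. Following Feldman and Kanade (2012), we write $C\in\mathsf P$ if valid concept descriptions can also be recognized in polynomial time. Some such condition is necessary for any upper bound.

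For a target $f$ and distribution $D$, an SQ oracle answers a query $\psi:X\times\{-1,1\}\to[-1,1]$ of tolerance $\tau$ with any number within $\tau$ of $\mathbb E_{x\sim D}\,\psi(x,f(x))$. The query is *correlational* if it has the form $\psi_h(x,b)=b\,h(x)$. A CSQ learner makes only correlational queries. A learner must succeed for every $f\in C$, every $D$ and every valid oracle.

**Definition 1 (Query Complexity)** *$C$ has polynomial SQ query complexity if some randomized, computationally unbounded learner reaches error $\epsilon$ with probability at least $1/2$, using $\mathrm{poly}(n/\epsilon)$ queries of tolerance $1/\mathrm{poly}(n/\epsilon)$. Polynomial CSQ query complexity is defined in the same way.*

**Definition 2 (Efficient Learning)** *Such a learner has* small queries *if its queries and hypothesis are circuits of size $\mathrm{poly}(n/\epsilon)$. It is* efficient *if it also runs in time $\mathrm{poly}(n/\epsilon)$. If the learner has a computational oracle $\mathcal O$, its circuits may contain $\mathcal O$-gates.*

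The success probability can be amplified, since one CSQ tests a hypothesis.

**Weak Learning:** A weak learner need only output $h$ with $\mathbb E_D[hf]\ge 1/\mathrm{poly}(n)$, with probability at least $1/2$. Its resources are polynomial in $n$.

## 4. Computational Lower Bounds

### 4.1. The Concept Class

Let $\rho$ be an indeterminate and let $d=3n^2$. A concept $f\in C^*$ is described by:

- a program $\Pi$ of size $n$;
- an accepting transcript for $\Pi$ over $\mathbb F[\rho]$, in which $z$ and the $t_i$ have degree at most $2n+1$ in $\rho$, and $a$ and the $m_i$ have degree at most $d$ in $\rho$;
- a *key* $K\in\mathbb F[\rho]$ of degree at most 1;
- a matrix $U\in\mathbb F^{N\times J}$, with $N$ and $J$ as defined below.

An honest transcript satisfies the bound $d$ automatically, since $n(2n+1)\le d$.

**The header:** Define the following vector of polynomials, in which each message is listed by its $n+1$ coefficients in $Y$:
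$$\Gamma(\rho)=\Big(z(\rho),\ a(\rho)+K(\rho),\ \big(z_i(\rho+i),\ m_i(\rho+i,Y),\ t_i(\rho+i)+K(\rho)\big)_{i\in[L]}\Big).$$
It has $H=(n+1)(2L+1)$ entries. We write a general element of $\mathbb F^H$ as $g=(z,y_0,(z_i,m_i,y_i)_{i\in[L]})$. Each round is read at a different point of the curve, so that one round does not disclose the challenge of another.

**The certificate:** Write $(\Gamma(\rho),K(\rho))=\sum_{j=0}^d A_j\rho^j$. Stack $A_0,\dots,A_d$ into a column vector $A$ of length $N=(d+1)(H+1)$.

For $r\in\mathbb F$, let $\beta(r)$ be the row vector of the $n$ binary digits of each of $1,r,\dots,r^d$, viewed as integers in $[0,q)$. Its length is $J=(d+1)n$, and $r^j=\sum_b2^b\beta(r)[j,b]$.

For $W\in\mathbb F^{N\times J}$, let $\Lambda(W)\in\mathbb F^{H+1}$ be the sum over $(j,b)$ of $2^b$ times block $j$ of column $(j,b)$ of $W$. The map $\Lambda$ is linear, and
$$\Lambda(A\beta(r))=(\Gamma(r),K(r)).\tag{1}$$

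**The pad:** Let $P=NJ=O(n^7)$. For $\kappa\in\mathbb F$, let $G(\kappa)$ be the $N\times J$ matrix with entries $\kappa^2,\kappa^3,\dots,\kappa^{P+1}$ in a fixed order. We place $\kappa^2$ and $\kappa^3$ in column $(0,0)$.

The positive points of $f$ are exactly the $q$ points
$$x_f(r)=\big(\Pi,\ r,\ \Gamma(r),\ U+A\beta(r)+G(K(r))\big),\qquad r\in\mathbb F.\tag{2}$$
Tuples $(\Pi,r,g,V)$ are encoded as strings of a fixed polynomial length, and malformed strings are negative. Checking a description amounts to testing identities between explicit polynomials of degree $\mathrm{poly}(n)$. Hence $C^*\in\mathsf P$.

### 4.2. Distribution-Independent SQ and CSQ Learning

An unbounded learner can compute from the header a short list that almost always contains $K(r)$. Once the pad is removed, the rank-one form of $A\beta(r)$ and identity (1) allow a point to be tested against a concept using very little information. This gives the first theorem.

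**Theorem 5** *$C^*$ has polynomial CSQ query complexity, even with non-adaptive queries. It can be embedded into halfspaces with margin $1/\mathrm{poly}(n)$.*

A learner that sees two positive points together can remove both pads.

**Theorem 6** *$C^*$ has VC dimension at most 4. It is learnable in polynomial time from CSQs together with random unlabeled points.*

A statistical query sees only one point at a time. Different keys give nearly orthogonal translates of the pad, so a query can be correlated with only a few of them. We use this to show that a successful query predicts $\sigma_L$.

**Theorem 7**

1. *If $C^*$ has an efficient weak SQ learner with oracle $\mathcal O$, then $\mathsf{PSPACE}\subseteq\mathsf{BPP}^{\mathcal O}$.*
2. *If $C^*$ has a weak SQ learner with small queries, then $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.*

The proofs of these three theorems are in Appendix A.

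**Corollary 8** *Unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, no feature map $\Phi$ into the Euclidean unit ball that separates $C^*$ with margin $1/\mathrm{poly}(n)$ has polynomial-size circuits.*

**Proof** Suppose that $\Phi$ has such circuits. It then has polynomially many coordinates. For every $f$ and $D$, the margin gives $\|\mathbb E_D[f\Phi]\|\ge1/\mathrm{poly}(n)$, so some coordinate $\Phi_j$ has inverse-polynomial correlation with $f$. Up to an arbitrarily small inverse-polynomial error, $\Phi_j$ is the average of $\mathrm{sign}(\Phi_j-\theta)$ over a polynomial-size grid of $\theta\in[-1,1]$. Testing all these functions and their negations is a weak learner with small queries. ∎

## 5. Computational Upper Bounds

We now show that polynomial space is always sufficient. The following lemma, proved in Appendix B, is used to find queries.

**Lemma 9** *There is a deterministic algorithm with the following guarantee. Its input is $\gamma\in(0,1)$ and a rational matrix $A$ with $\sum_{i,j}|A_{ij}|\le2$ and $\max_{\|v\|_\infty\le1}\|Av\|_1\ge\gamma$. It outputs $v$ with $\|v\|_\infty\le1$ and $\|Av\|_1\ge\gamma^3/10^5$, whose entries have $O(1+\log(1/\gamma))$ bits. On inputs of length $S$ it uses work space $\mathrm{poly}(\log S,1/\gamma)$.*

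**Theorem 10** *Suppose that $C\in\mathsf P$ can be SQ learned to error $\epsilon$, with probability at least $1/2$, using $Q$ queries of tolerance $\tau$. Then a deterministic learner with a $\mathsf{PSPACE}$ oracle SQ learns $C$ to error $4\epsilon$. Its running time, circuit sizes and inverse tolerance are $\mathrm{poly}(n,Q,1/\tau,1/\epsilon)$. The same holds with CSQ in place of SQ.*

**Proof** Assume that $\tau\le\epsilon$ and $|X|,|C|\le2^m$, where $m=\mathrm{poly}(n)$. Put $\gamma=\tau/(2Q+2)$ and $\alpha=\gamma^3/10^6$. We make queries with tolerance $\alpha/2$ and round the answers. Each answer is then a short rational in $[-1,1]$ within $\alpha$ of the truth.

For each $c\in C$ we maintain a weight $w_c$, initially 1, and a distribution $D_c$ on $X$, initially uniform. Let $\nu_c$ be the distribution of $(x,c(x))$ for $x\sim D_c$. Put $p_c=w_c/\sum_{c'}w_{c'}$ and $\bar\nu=\sum_cp_c\nu_c$. In each round we either stop or find a query $\psi$ whose answer $a$ satisfies
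$$\sum_cp_c\,|\nu_c[\psi]-a|\ge5\alpha.\tag{3}$$

Let $h(x)$ be the more likely label of $x$ under $\bar\nu$. There are two cases.

*Case 1: $\bar\nu[\psi_h]\ge1-4\epsilon$.* Ask $\psi_h$. If $a\ge1-6\epsilon$, output $h$, which has error at most $4\epsilon$. Otherwise $\bar\nu[\psi_h]-a>2\epsilon$, and (3) holds.

*Case 2: $\bar\nu[\psi_h]<1-4\epsilon$.* The same inequality then holds for every hypothesis. For the analysis, run the assumed learner for at most $Q$ queries, answering each query $\psi$ by $\bar\nu[\psi]$. Treat its hypothesis $h'$ as one more query $\psi_{h'}$.

Fix $c$, and consider the oracle for $\nu_c$ that gives these answers whenever they are valid. The learner succeeds against it with probability at least $1/2$. When it does, either some answer from $\bar\nu$ was invalid, or the two runs coincide and $\nu_c[\psi_{h'}]\ge1-2\epsilon$. In both cases one of the $Q+1$ queries satisfies $|\nu_c[\psi]-\bar\nu[\psi]|\ge\tau$. By averaging, some query of the permitted type satisfies
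$$\sum_cp_c\,|\nu_c[\psi]-\bar\nu[\psi]|\ge\gamma.$$

Apply Lemma 9 to the matrix $A_{c,(x,b)}=p_c(\nu_c-\bar\nu)(x,b)$. In the CSQ model, use $A_{c,x}=p_c\sum_bb\,(\nu_c-\bar\nu)(x,b)$ instead. We obtain a permitted query for which the last sum is at least $10\alpha$, and we ask it. Since $|\bar\nu[\psi]-a|\le\sum_cp_c|\nu_c[\psi]-a|$, the triangle inequality gives (3).

*Update.* Call $c$ *refuted* if $|\nu_c[\psi]-a|>3\alpha$. For each refuted $c$, halve $w_c$, multiply $D_c(x)$ by $1+s_c\alpha\,\psi(x,c(x))$, where $s_c=\mathrm{sign}(a-\nu_c[\psi])$, and renormalize $D_c$.

*Number of rounds.* By (3), the refuted concepts have $p$-mass at least $\alpha$. After $t$ rounds the total weight is therefore at most $2^m(1-\alpha/2)^t$.

Let $\nu$ be the true labeled distribution. Whenever the target $f$ is refuted, $s_f(\nu[\psi]-\nu_f[\psi])>2\alpha$. Since $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$, the divergence $\mathrm{KL}(D\|D_f)$ then falls by at least $\alpha^2$. It is initially at most $m$, so $w_f\ge2^{-m/\alpha^2}$ throughout. The algorithm thus stops within $O(m/\alpha^3)$ rounds.

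*Implementation.* Represent the state by the tables of all previous queries and all previous signs $s_c$, with $s_c=0$ when $c$ was not refuted. This string has length $2^{O(m)}\mathrm{poly}(1/\gamma)$. A round consists of recognizing and evaluating concepts, a constant number of stages of iterated rational arithmetic, and at most one use of Lemma 9. It is therefore computable in work space $\mathrm{poly}(n,1/\gamma)$.

A composition of polynomially many such maps is computable in polynomial space, by recomputing intermediate bits when they are needed. So the next action, and every value of the next query or hypothesis, can be computed in polynomial space from the answers received. Each is given by a polynomial-size circuit with PSPACE gates. ∎

**Proof [of Theorem 1]** Suppose that BPP = PSPACE. By amplifying a BPP algorithm and fixing its coins at random, we can construct, with high probability, ordinary circuits for the oracle gates in Theorem 10. Thus statement 1 implies statements 2 and 3. Each of these implies statement 4 by Theorem 5. Statement 4 implies statement 1 by Theorem 7. ∎

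**Remark 11** *The same argument shows that every class in $\mathsf P$ of polynomial SQ (or CSQ) query complexity has a learner with small queries if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.*

**Remark 12** *If concepts need only be efficiently evaluatable, the lower bound is unconditional. In the construction, take $L=0$ and let $\sigma_0$ be the multilinear extension of a fixed Boolean function of circuit complexity at least $2^{n/2}$. Concepts can still be evaluated in polynomial time from their descriptions. The proofs of Theorems 5 and 7(2) use nothing about $\sigma_0$ except its degree, and the second produces a polynomial-size circuit for $\sigma_L$. This class therefore has polynomial CSQ query complexity and no weak SQ learner with small queries.*

## Appendix A. Omitted Proofs

### A.1. Query Complexity

Let $x=(\Pi,r,g,V)$, where $g=(z,y_0,(z_i,m_i,y_i)_i)$. The set $\mathrm{Keys}(x)\subseteq\mathbb F$ consists of the following elements:

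- $y_0-\sigma_L(z)$;
- $y_i-t$, whenever the polynomial $m_i(Y)-\sigma_{i-1}(z_i[v_i\leftarrow Y])$ is nonzero and has $t$ as a root.

For malformed $x$ the set is empty. In all cases $|\mathrm{Keys}(x)|\le n^2+1$.

**Lemma 13** *For every $f\in C^*$, we have $K(r)\in\mathrm{Keys}(x_f(r))$ for all but at most $d$ values of $r$.*

**Proof** If $a=\sigma_L(z)$ in $\mathbb F[\rho]$, then the first element listed above is $K(r)$ for every $r$. Otherwise, let $i$ be least such that $a_i\ne\sigma_i(z_i)$ in $\mathbb F[\rho]$. The transcript is accepting, so $i\ge1$. Put
$$\Delta(\rho,Y)=m_i(\rho,Y)-\sigma_{i-1}(z_i(\rho)[v_i\leftarrow Y]).$$
If $\Delta$ were zero, the check in round $i$ would give $a_i=\sigma_i(z_i)$. Hence $\Delta\ne0$. By minimality of $i$, we have $\Delta(\rho,t_i(\rho))=0$.

The degree of $\Delta$ in $\rho$ is at most $d$. So for all but $d$ values of $r$, the polynomial $\Delta(r+i,Y)$ is nonzero and has the root $t_i(r+i)$. For these $r$, the set contains $y_i-t_i(r+i)=K(r)$. ∎

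**Lemma 14** *For every $\epsilon\in(0,1)$ there are real vectors $u_f,w_x$ of norm $\mathrm{poly}(n/\epsilon)$ such that $|\langle u_f,w_x\rangle-f(x)|\le\epsilon$ for all $f\in C^*$ and all $x$.*

**Proof** It suffices to approximate $\mathbf 1[f(x)=1]$ to within $\epsilon/2$, since we can then rescale and add a constant coordinate.

Let $M=\lceil2(n^2+1)/\epsilon\rceil$, and let $\theta$ be a uniformly random column vector in $[M]^J$. For $x=(\Pi,r,g,V)$ and $\kappa\in\mathrm{Keys}(x)$, put $W=V-G(\kappa)$ and
$$s_\theta(x,\kappa)=\big(\Pi,\ \beta(r)\theta,\ W\theta,\ \Lambda(W)-(g,\kappa)\big).$$
The second entry is computed over the integers. For a concept $f$ with program $\Pi_f$, put
$$S_\theta(f)=\big\{(\Pi_f,\ j,\ U\theta+jA,\ \Lambda(U)):0\le j\le JM\big\}.$$

First suppose that the prime of $f$ satisfies $q>M$. Call $(x,\kappa)$ *correct* if $x=x_f(r)$ and $\kappa=K(r)$. By (1) and (2), a correct pair has $s_\theta(x,\kappa)\in S_\theta(f)$ for every $\theta$.

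For any other pair, we claim that this happens with probability at most $1/M$. We may assume that $\Pi=\Pi_f$. If $W\ne U+A\beta(r)$, membership requires $(W-U-A\beta(r))\theta=0$, which has probability at most $1/M$. If $W=U+A\beta(r)$, then by (1) membership requires $(g,\kappa)=(\Gamma(r),K(r))$, which would make the pair correct. This proves the claim.

Let $E_f$ be the set of points $x_f(r)$ with $K(r)\notin\mathrm{Keys}(x_f(r))$. By Lemma 13, $|E_f|\le d$. By the claim,
$$\mathbf 1[x\in E_f]+\mathbb E_\theta\sum_{\kappa\in\mathrm{Keys}(x)}\mathbf 1[s_\theta(x,\kappa)\in S_\theta(f)]$$
is within $(n^2+1)/M\le\epsilon/2$ of $\mathbf 1[f(x)=1]$. With $\mathbf e$ denoting standard basis vectors, this expression is the inner product of
$$w_x=\mathbf e_x\oplus M^{-J/2}\sum_\theta\sum_{\kappa\in\mathrm{Keys}(x)}\mathbf e_{\theta,s_\theta(x,\kappa)}
\quad\text{and}\quad
u_f=\sum_{x'\in E_f}\mathbf e_{x'}\oplus M^{-J/2}\sum_\theta\sum_{s\in S_\theta(f)}\mathbf e_{\theta,s}.$$
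These satisfy $\|w_x\|^2\le1+(n^2+1)^2$ and $\|u_f\|^2\le d+JM+1$.

If instead $q\le M$, let $u_f$ be the sum of $\mathbf e_x\oplus0$ over the $q$ positive points of $f$. This is exact and has $\|u_f\|^2\le M$. ∎

**Proof [of Theorem 5]** Lemma 14 with $\epsilon=1/2$ gives the margin bound.

For learning, apply the lemma with error $\epsilon/4$. There are $2^{\mathrm{poly}(n)}$ vectors. By the Johnson–Lindenstrauss lemma we may therefore take them in dimension $k=\mathrm{poly}(n/\epsilon)$, with norms at most $B=\mathrm{poly}(n/\epsilon)$ and error at most $\epsilon/2$.

Ask the $k$ correlational queries $x\mapsto w_x[j]/B$ with tolerance $\epsilon/(2B^2\sqrt k)$. The answers determine $\mathbb E_D[f(x)w_x]$ to within $\epsilon/(2B)$ in Euclidean norm. Taking inner products with $u_c$ estimates $\mathbb E_D[fc]$ to within $\epsilon$ for all $c\in C^*$ at once. The concept with the largest estimate has correlation at least $1-2\epsilon$ with $f$, and so has error at most $\epsilon$. ∎

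### A.2. Learning with Unlabeled Points

**Proof [of Theorem 6]** Suppose that $(\Pi,r,g,V)$ and $(\Pi,r',g',V')$ are distinct positive points of $f$, so that $r\ne r'$. Write $\kappa=K(r)$ and $\kappa'=K(r')$. Coordinate $(0,0)$ of $\beta$ is always 1. Hence column $(0,0)$ of $V-V'$ reveals $b_2=\kappa^2-\kappa'^2$ and $b_3=\kappa^3-\kappa'^3$.

The difference $u=\kappa-\kappa'$ satisfies
$$u^4-4b_3u+3b_2^2=0.$$
If $u\ne0$, then $\kappa+\kappa'=b_2/u$, so $u$ determines both keys. If $u=0$, the two pads cancel. Thus there are at most five possibilities for $G(\kappa)-G(\kappa')$, and randomized root finding lists them in polynomial time.

Each possibility determines $A(\beta(r)-\beta(r'))$ and hence $A$. In turn, $A$ determines $\Gamma$ and $K$, and then $V$ determines $U$. So at most five functions in $C^*$ are positive on two given points, and we can efficiently produce a list of at most five circuits that includes them. Shattering five points would require eight such functions, so the VC dimension is at most 4.

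To learn, draw $O(1/\epsilon)$ unlabeled points. Take as candidates the constant $-1$, the indicator of each sampled point, and the circuits obtained from each pair of points. If the positive points have mass at most $\epsilon$, the constant has error at most $\epsilon$. Otherwise, with probability at least 0.9, the first half of the sample contains a positive point. Either its indicator has error at most $\epsilon$ or, with probability at least 0.9, the second half contains a different positive point, in which case $f$ is a candidate. Testing all candidates with CSQs of tolerance $\epsilon$ finds one with error at most $2\epsilon$. ∎

### A.3. Hardness of Learning

Fix a weak SQ learner for $C^*$ with small queries. Let the polynomial $T=T(n)$ bound its number of queries, circuit sizes, inverse tolerance and inverse correlation, and also its running time if it is efficient. By aborting when necessary, we may assume that the resource bounds hold for every sequence of answers.

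Put
$$\eta=\frac1{10T^3},\qquad\zeta=\frac{\eta^2}{16},$$
and let $q$ be the least prime greater than $(nT)^{25}$. For all large $n$,
$$q<2^n,\qquad \frac{2n+1}{q}\le\frac\eta2,\qquad\sqrt q\ge\frac{4P}{\zeta},\qquad\frac{\zeta^2}{12}\ge c_0\sqrt{\frac nq}.\tag{4}$$
In particular, $q>4T$ and $q>P+1$. Note that $q$ is polynomial in $n$. Its exponent depends on the learner, which is permitted because $C^*$ includes every odd prime below $2^n$.

Fix a program $\Pi$ of size $n$ with this prime. We omit $\Pi$ when writing points. A *random honest concept* is obtained by choosing $z$, the $t_i$, $K$ and $U$ independently and uniformly, subject to their degree bounds, and taking the honest transcript. Call $r,r'\in\mathbb F$ *far* if $r-r'\notin\{-n,\dots,n\}$.

**Lemma 15** *Let $f$ be a random honest concept.*

1. *For every $r$, the entries $z,z_1,\dots,z_L,y_0,\dots,y_L$ of $\Gamma(r)$ are independent and uniform. They determine $m_i=\sigma_{i-1}(z_i[v_i\leftarrow Y])$ and $K(r)=y_0-\sigma_L(z)$.*
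2. *If $r,r'$ are far, then $\Gamma(r)$ and $\Gamma(r')$ are independent.*

**Proof** The values of $(z,t_1,\dots,t_L)$ at any $2n+2$ distinct points are independent and uniform. So are the values of $K$ at two distinct points. The header $\Gamma(r)$ depends only on $K(r)$ and on the values of $(z,t_1,\dots,t_L)$ at $r,\dots,r+L$. This proves part 2.

The point $z_i(r+i)$ is obtained by overwriting coordinates of $z(r+i)$ with the values $t_j(r+i)$ for $j>i$. It is therefore uniform and independent of $t_i(r+i)$. Hence $z(r)$, $K(r)$, all $z_i(r+i)$ and all $t_i(r+i)$ are independent and uniform. Given $z(r)$, the map from $K(r)$ and these challenges to $(y_0,\dots,y_L)$ is a bijection. This proves part 1. ∎

Let $\mu_f$ be the distribution of $x_f(r)$ for uniform $r$, and let $\mu=\mathbb E_f\,\mu_f$. Under $\mu$, the index $r$, the header and the matrix are independent, and $r$ and the matrix are uniform. By Lemma 15 and interpolation, $\mu$ can be sampled in polynomial time given oracles for $\sigma_0,\dots,\sigma_{L-1}$.

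For $h:X\to[-1,1]$, define
$$\mathcal V(h)=\mathrm{Var}_f(\mu_f[h])=\mathbb E_f(\mu_f[h]-\mu[h])^2\le1.$$

**Lemma 16** *With one run of the learner and polynomially many samples from $\mu$, we can produce a circuit $h$ of size at most $T$ such that $\mathcal V(h)\ge\eta$ with probability at least $\eta$.*

**Proof** Let $\nu$ be $\mu$ with an independent uniform label, and let $D_f=(\mu_f+\mu)/2$. A point drawn from $\mu$ is positive for $f$ with probability at most $1/q$, since its matrix is uniform. So for every query $\psi$, writing $h=\psi(\cdot,1)$,
$$\Big|\mathbb E_{D_f}\psi(x,f(x))-\nu[\psi]-\tfrac12(\mu_f[h]-\mu[h])\Big|\le\frac1q\le\frac1{4T}.\tag{5}$$

Run the learner, answering each query $\psi$ with an empirical estimate of $\nu[\psi]$. Use enough samples that, with probability at least 0.9, all estimates are within $1/(4T)$. Record $\psi(\cdot,1)$ for each query, and record the final hypothesis $h'$. Pad this list with zero functions to length $2T$. The run does not depend on $f$.

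Fix $f$, and couple this run with a run against the oracle for $(f,D_f)$ that gives the same answers for as long as they are valid. With probability at least 0.4, the estimates are accurate and the second run succeeds. In that event there are two possibilities.

- Some answer was invalid. Its query then has $|\mathbb E_{D_f}\psi-\nu[\psi]|\ge3/(4T)$.
- The runs coincide. Then $\mathbb E_{D_f}\psi_{h'}\ge1/T$, while $\nu[\psi_{h'}]=0$.

In both cases, (5) gives a recorded function with $|\mu_f[h]-\mu[h]|\ge1/T$.

Averaging over $f$, a uniformly chosen recorded function has $\mathbb E\,\mathcal V(h)\ge0.4/(2T^3)=2\eta$. The lemma follows because $\mathcal V\le1$. ∎

The next lemma is the main step.

**Lemma 17** *There is a randomized polynomial-time procedure that takes a circuit $h$ and one sample from $\mu$, and outputs a circuit $E:\mathbb F^n\to\mathbb F$. If $\mathcal V(h)\ge\eta$, then with probability at least $\zeta^2/(12q^2)$, the circuit $E$ agrees with $\sigma_L$ on at least a $\zeta^2/12$ fraction of $\mathbb F^n$.*

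**Proof** Write $\bar h(r,g)=\mathbb E_V\,h(r,g,V)$ and $h^\circ=h-\bar h$.

*Step 1: a correlated pair.* We have
$$\mathcal V(h)=\mathbb E_{r,r'}\,\mathrm{Cov}_f\big(h(x_f(r)),h(x_f(r'))\big).$$
By (4), the pairs that are not far contribute at most $\eta/2$. Fix a far pair whose covariance is at least $\eta/2$.

Averaging over $U$ and applying Lemma 15(2) shows that $\bar h(r,\Gamma(r))$ is uncorrelated with $h(x_f(r'))$. Also, $h^\circ(x_f(r))$ has mean zero. Therefore
$$\mathbb E_f\big[h^\circ(x_f(r))\,h(x_f(r'))\big]\ge\eta/2.\tag{6}$$

*Step 2: changing the key at one point.* Let $\ell(\rho)=(\rho-r')/(r-r')$. For $\delta\in\mathbb F$, replacing $K$ by $K+\delta\ell$ replaces $A$ by $A+\delta B$. Here $B$ is an explicit vector that depends only on $r,r',n$ and $L$. Let $f_\delta$ be the concept obtained by making this replacement and also replacing $U$ by $U-\delta B\beta(r')$.

Then $f_\delta$ is again a random honest concept, and $x_{f_\delta}(r')=x_f(r')$. Put $g=\Gamma(r)$, $W=U+A\beta(r)$ and $Z=B(\beta(r)-\beta(r'))$. Write $g\oplus\delta$ for $g$ with $\delta$ added to each of $y_0,\dots,y_L$. Then
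$$x_{f_\delta}(r)=\big(r,\ g\oplus\delta,\ W+\delta Z+G(y_0-\sigma_L(z)+\delta)\big),$$
and $W$ is uniform and independent of $g$.

For a guess $s\in\mathbb F$ at the value $\sigma_L(z)$, define the score
$$S(g,s)=\mathbb E_W\Big[\Big(\mathbb E_\delta\,h^\circ\big(r,\ g\oplus\delta,\ W+\delta Z+G(y_0-s+\delta)\big)\Big)^2\Big].$$
Since $\mathbb E_V\,h^\circ(r,g',V)^2\le1$ for all $g'$, the score lies in $[0,1]$.

Substitute $f_\delta$ for $f$ in (6), average over $\delta$, and apply Cauchy–Schwarz. This gives $\mathbb E_g\,S(g,\sigma_L(z))\ge\eta^2/4=4\zeta$. Hence
$$\Pr_g\big[S(g,\sigma_L(z))\ge3\zeta\big]\ge\zeta.\tag{7}$$

*Step 3: few guesses have a high score.* Fix any $g$, and take the Fourier expansion in the matrix variable:
$$h^\circ(r,g\oplus\delta,V)=\sum_{\xi\ne0}c_\xi(\delta)\,\mathrm e(\langle\xi,V\rangle),\qquad\sum_{\xi\ne0}\mathbb E_\delta|c_\xi(\delta)|^2\le1.$$
Let $\chi_{\xi,s}(\delta)=\mathrm e(\langle\xi,\delta Z+G(y_0-s+\delta)\rangle)$. By Parseval's identity,
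$$S(g,s)=\sum_{\xi\ne0}\big|\mathbb E_\delta\,c_\xi(\delta)\chi_{\xi,s}(\delta)\big|^2.$$

For $\xi\ne0$, the polynomial $p(\kappa)=\langle\xi,G(\kappa)\rangle$ has some degree $j$ with $2\le j\le P+1<q$. For $s\ne s'$, the polynomial $p(y_0-s+\delta)-p(y_0-s'+\delta)$ therefore has degree exactly $j-1$ in $\delta$. Fact 2 gives
$$\big|\mathbb E_\delta\,\chi_{\xi,s}(\delta)\overline{\chi_{\xi,s'}(\delta)}\big|\le P/\sqrt q.$$

So for any $k$ distinct guesses, the Gram matrix of the functions $\chi_{\xi,s}$ has norm at most $1+kP/\sqrt q$. Summing over $\xi$, the scores of these guesses add up to at most $1+kP/\sqrt q$. For $k=\lceil3/\zeta\rceil$ this is at most 2 by (4), whereas $k\zeta\ge3$. It follows that
$$|\{s:S(g,s)\ge\zeta\}|\le3/\zeta.\tag{8}$$

*Step 4: the predictor.* The score $S(g,s)$ is the mean of
$$\prod_{j=1}^2\Big(h\big(r,g\oplus\delta_j,W+\delta_jZ+G(y_0-s+\delta_j)\big)-h(r,g\oplus\delta_j,V_j)\Big)$$
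over independent uniform $W,\delta_1,\delta_2,V_1,V_2$. This quantity is bounded by 4, and computing it requires only $h$.

Take the header of the given sample and discard its entry $z$. On input $z\in\mathbb F^n$, insert $z$ in its place to form $g$. By Lemma 15(1), a uniform input gives $g$ the distribution in (7).

Estimate all $q$ scores using $O(\zeta^{-2}\log q)$ samples each, so that with probability at least $1/2$ all estimates are within $\zeta$. Output a uniformly random $s$ among those whose estimate is at least $2\zeta$, or 0 if there is none. By (7) and (8), the output is $\sigma_L(z)$ with probability at least $\zeta\cdot\frac12\cdot\frac\zeta3=\zeta^2/6$.

Let $E$ be this predictor with the sample and the coins fixed. With probability at least $\zeta^2/12$, it has agreement at least $\zeta^2/12$ with $\sigma_L$. Finally, the procedure guesses the pair $(r,r')$ of Step 1 among all far pairs, and is right with probability at least $1/q^2$. ∎

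**Lemma 18** *There is a polynomial $S_0$, depending only on $T$, such that the following holds. Given oracles for $\sigma_0,\dots,\sigma_L$ and polynomially many runs of the learner, a randomized polynomial-time algorithm outputs a circuit of size at most $S_0(n)$. The circuit makes no calls to these oracles, and with probability at least $1-2^{-n}$ it computes $\sigma_L$ on all of $\mathbb F^n$.*

**Proof** Apply Lemmas 16 and 17, and then Fact 3, whose hypothesis holds by (4). Amplify each resulting circuit to error below $q^{-n}/2$ per input and fix its coins at random. With inverse-polynomial probability, one of these deterministic circuits computes $\sigma_L$ everywhere. Repeat polynomially many times, so that such a circuit is produced except with probability $2^{-n-2}$.

Compare every circuit with the oracle for $\sigma_L$ at polynomially many random points, and keep one that passes all comparisons. Except with probability $2^{-n-2}$, it errs on at most a $1/(10(n+1))$ fraction of inputs.

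To evaluate $\sigma_L$ at an arbitrary $z$, run this circuit at $z+jw$ for $j=1,\dots,n+1$ and a uniform $w\in\mathbb F^n$, and interpolate at $j=0$. The result is correct with probability at least 0.9. Amplify to error $2^{-n-2}q^{-n}$ and fix the coins again.

The oracles were used only for sampling and testing. The size of the final circuit is therefore a fixed polynomial in $n$, $T$ and $q$. ∎

**Proof [of Theorem 7]** Given a language in PSPACE and an input length, take the program of Fact 4, with $n$ polynomially bounded and large enough for (4), and with $q$ as above.

Lemma 18 shows that $\sigma_L$ has a polynomial-size circuit, whatever the running time of the learner. This proves part 2.

For part 1, we construct circuits for $\sigma_0,\sigma_1,\dots,\sigma_L$ in order. The polynomial $\sigma_0$ is explicit. Suppose that we have circuits for $\sigma_0,\dots,\sigma_{i-1}$. We can evaluate $\sigma_i$ with two calls to the last of them. So we can supply all the oracles that Lemma 18 needs for the prefix program $(q,\phi,O_1,\dots,O_i)$, and we obtain a circuit for $\sigma_i$ of size at most $S_0(n)$.

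This size bound does not depend on $i$, so the whole construction takes polynomial time. It fails with probability at most $n2^{-n}$, and the last circuit decides the language. The learner and its circuits are used only as black boxes. The argument is therefore unchanged when they have access to $\mathcal O$, and it gives $\mathsf{PSPACE}\subseteq\mathsf{BPP}^{\mathcal O}$. ∎

## Appendix B. Finding a Query in Small Space

The proof of Lemma 9 combines known methods. We solve the semidefinite relaxation of Alon and Naor (2006) by matrix multiplicative weights, relaxing the diagonal constraints in $\ell_1$ as in Brandão et al. (2022). The small-space implementation follows Jain et al. (2011). Li and O'Donnell (2016) give related parallel algorithms for the values of such relaxations. We include the details because we need a rounded solution.

We use the following regret bound (Arora and Kale, 2016). Let $M_1,\dots,M_k$ be symmetric $N\times N$ matrices of spectral norm at most $w$. Let $0<\theta\le1$, and let $X_t$ be $\exp(\frac\theta w\sum_{s<t}M_s)$ normalized to have trace 1. Then
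$$\frac1k\sum_t\langle M_t,X_t\rangle\ge\lambda_{\max}\Big(\frac1k\sum_tM_t\Big)-w\Big(\theta+\frac{\ln N}{\theta k}\Big).\tag{9}$$

**Proof [of Lemma 9]** Let $B=\frac14\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix}$, and let $N$ be its dimension. Then $b:=\sum_{i,j}|B_{ij}|\le1$, and some $y\in\{-1,1\}^N$ has $y^{\mathsf T}By\ge\gamma/2$. Define
$$\pi_i=\frac12\sum_j|B_{ij}|+\frac{1-b/2}{N},\qquad\hat B_{ij}=\frac{B_{ij}}{\sqrt{\pi_i\pi_j}}.$$
Thus $\pi$ is a probability vector with $\pi_i\ge1/(2N)$. For every $x$,
$$|x^{\mathsf T}\hat Bx|\le\sum_{i,j}|B_{ij}|\,x_i^2/\pi_i\le2\|x\|^2,$$
so $\|\hat B\|\le2$. The unit vector with entries $\hat y_i=y_i\sqrt{\pi_i}$ satisfies $\hat y^{\mathsf T}\hat B\hat y\ge\gamma/2$.

*Solving the relaxation.* Put $R=\lceil100/\gamma\rceil$, $\lambda=4R^2$, $w=3\lambda$, $\theta=\gamma/(16w)$ and $k=\lceil\theta^{-2}\ln N\rceil$. At step $t$, let $\Delta_t=\|\mathrm{diag}(X_t)-\pi\|_1$. Using approximations of the diagonal entries, choose $e_t\in\{-1,1\}^N$ with
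$$\langle e_t,\mathrm{diag}(X_t)-\pi\rangle\ge\Delta_t-\gamma/(8\lambda).$$
Set $M_t=\hat B-\lambda(\mathrm{Diag}(e_t)-\langle e_t,\pi\rangle I)$.

Then $\|M_t\|\le w$ and $\hat y^{\mathsf T}M_t\hat y\ge\gamma/2$. By (9), some $t$ satisfies
$$\langle\hat B,X_t\rangle-\lambda\Delta_t\ge\gamma/2-\gamma/8-\gamma/8=\gamma/4.$$
For this $t$, write $X=X_t$. We have $\langle\hat B,X\rangle\ge\gamma/4$ and $\Delta_t\le2/\lambda$.

*Rounding.* Let $\omega$ be a vector of 4-wise independent uniform signs, generated from $O(\log N)$ bits, and put $\xi=X^{1/2}\omega$. Then $\mathbb E\,\xi\xi^{\mathsf T}=X$ and $\mathbb E\,\xi_i^4\le3X_{ii}^2$. Obtain $\xi'$ by clipping each $\xi_i$ to the interval $[-R\sqrt{\pi_i},R\sqrt{\pi_i}]$. We have
$$(\xi_i-\xi_i')^2\le\min\big\{\xi_i^2,\ \xi_i^4/(16R^2\pi_i)\big\}.$$
Use the first bound when $X_{ii}>2\pi_i$ and the second otherwise. This gives $\mathbb E\|\xi-\xi'\|^2\le2\Delta_t+R^{-2}\le2R^{-2}$. Since $\|\xi'\|\le\|\xi\|$ and $\mathbb E\|\xi\|^2=1$,
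$$\mathbb E\,\xi'^{\mathsf T}\hat B\xi'\ge\gamma/4-4\,\mathbb E\big[\|\xi-\xi'\|\,\|\xi\|\big]\ge\gamma/4-4\sqrt2/R\ge\gamma/8.$$

Split the vector with entries $\xi_i'/(R\sqrt{\pi_i})\in[-1,1]$ into its row part $u$ and column part $v$. For some seed,
$$\|Av\|_1\ge u^{\mathsf T}Av\ge\gamma/(4R^2).$$
Computing each entry of $v$ to within $\gamma/(16R^2)$, while keeping it in $[-1,1]$, leaves $\|Av\|_1\ge\gamma/(8R^2)\ge\gamma^3/10^5$. The algorithm tries every $t$ and every seed, and outputs the best vector.

*Space.* Only the discrete vectors $e_t$ pass from one iteration to the next, so numerical errors do not accumulate. Within an iteration, and in the rounding, it suffices to know the entries of $X_t$ and $X_t^{1/2}$ to within $1/\mathrm{poly}(N/\gamma)$. Both are normalized exponentials of matrices of norm $\mathrm{poly}(\log N,1/\gamma)$, so Taylor polynomials of degree $\mathrm{poly}(\log N,1/\gamma)$ give this accuracy.

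Iterated rational arithmetic, approximate scalar square roots and matrix powers are computable in space polylogarithmic in their input length. Each iteration therefore uses space $\mathrm{poly}(\log S,1/\gamma)$. So does the composition of all $k=\mathrm{poly}(\log N,1/\gamma)$ iterations with the rounding step. ∎
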